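# The best rates attainable by delta sequences for the density of a diffusion with Hölder drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the Wiener density of a diffusion with unit diffusion coefficient and unknown bounded β-Hölder drift can be estimated from $n$ independent paths by averaging a nonnegative kernel. For a scalar diffusion with drift $a(t,x)$, the smallest worst-case $L^1$ risk has exact order $(\log n)^{-2\beta/3}$. The order is $(\log n\,\log\log n)^{-\beta/2}$ in the plane and $(\log n)^{-\beta/2}$ in every higher dimension. Kernels that may change sign give a polynomial rate. For drifts that depend only on time and lie in a Sobolev ellipsoid, we also find the exact constant.

*Key words and phrases.* Delta sequences, functional data, diffusion process, nonnegative kernel, minimax risk.

## 1 Introduction

Many density estimators, including kernel estimators and histograms, have the form $n^{-1}\sum_{i}\delta_n(x,X_i)$. Their common theory is the method of delta sequences; see Walter and Blum (1979). For functional data, Dabo-Niang (2004) studied a naive kernel estimator and obtained a logarithmic rate for diffusion processes. Prakasa Rao (2010) defined delta sequences on a separable Banach space, requiring them to be nonnegative. He proved uniform strong consistency on suitable compact sets and bounded the error for Lipschitz densities. Mas (2012) and Meister (2016) gave slow minimax rates in functional regression, over classes so large that no estimator does well. Under stronger assumptions, polynomial rates were obtained by Delaigle and Meister (2021) with Hermite series and by Jirak, Kneip, Meister and Pahl (2025) with local polynomials. Both methods use weights that change sign.

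On the real line, nonnegativity has a modest cost: it limits the $L^1$ rate of kernel estimators to $n^{-2/5}$ [cf. Devroye and Penrod (1984)]. We ask what it costs in the example that motivates Prakasa Rao (2010), the density of a diffusion with respect to Wiener measure. What is the best rate there, when the delta sequence may be chosen freely? The lower bounds cited above do not answer this, since the problem itself admits a polynomial rate. To our knowledge, the optimum over all nonnegative kernels on path space has not been studied.

Consider the equation
$$dX(t)=a(t,X(t))\,dt+dW(t),\qquad X(0)=0,\quad 0\le t\le1,$$
with $a$ in a Hölder ball of any order $\beta>0$. Theorem 1 shows that the best worst-case $L^1$ risk has order $h_n^\beta$, where $h_n$ is the scale at which the Brownian graph meets about $\log n$ cubes. In the scalar case the graph has dimension $3/2$, so the rate is $(\log n)^{-2\beta/3}$. The theorem also covers vector diffusions and drifts that depend only on time or only on position. The lower bound holds for every nonnegative measurable kernel, and the upper bound is attained by a delta sequence in the sense of Prakasa Rao (2010). Theorem 2 gives the exact constant for drifts $a(t)$ in a Sobolev ellipsoid. Theorem 3 shows that signed kernels give a polynomial rate, so the logarithmic rates are caused by nonnegativity and not by linearity.

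Several of our tools have precedents. The lower bound adapts the principle that subgaussian scores limit what a short message can say about a parameter [cf. Barnes, Han and Özgür (2020)]. The upper bound uses tree coding in the manner of Cohen, Dahmen, Daubechies and DeVore (2001), and the relation between covering and occupation times in Pruitt (1969). The weights in Theorem 2 have the form of those in Pinsker (1980), and the stochastic error there is treated as in Chatterjee and Diaconis (2018).

## 2 Preliminaries

Let $E$ be the space of continuous paths $x:[0,1]\to\mathbb R^D$ with $x(0)=0$, under the supremum norm $\|\cdot\|$, and let $\mu$ be Wiener measure. We write $\|\cdot\|_p$ for the $L^p$ norm with respect to $\mu$ and any auxiliary randomization. The letters $c,K$ denote positive constants that may change from line to line. They do not depend on $n$ or on the unknown density. The standard facts of stochastic calculus used below can be found in Revuz and Yor (1999).

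Let the argument of the drift, $\xi_t=\xi_t(x)\in\mathbb R^d$, be one of $t$, $x(t)$ and $(t,x(t))$. Fix $\beta,L>0$, and let $\beta_*$ be the largest integer strictly below $\beta$. Let $H(\beta,L)$ be the set of maps $a:\mathbb R^d\to\mathbb R^D$ whose components have all partial derivatives of orders $0,\dots,\beta_*$ bounded by $L$, those of order $\beta_*$ being $(\beta-\beta_*)$-Hölder with constant $L$. By Girsanov's theorem, the diffusion with drift $a(\xi_t)$ has the density
$$f_a(x)=\exp\Big\{\int_0^1a(\xi_t)\cdot dx(t)-\frac12\int_0^1|a(\xi_t)|^2dt\Big\}.$$
Put $\mathcal F=\{f_a:a\in H(\beta,L)\}$. Since the drifts are uniformly bounded,
$$\sup_{f\in\mathcal F}\|f\|_p<\infty\qquad\text{for every }p<\infty. \tag{2.1}$$

Let $X_1,\dots,X_n$ be independent with density $f$. A *kernel* is a measurable real function $\delta$ on $E\times E$, which may depend on $n$. It defines the estimator
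$$f_n(x)=\frac1n\sum_{i=1}^n\delta(x,X_i).$$
For a Borel set $C\subset E$, let
$$R_n(\mathcal F,C)=\inf_{\delta\ge0}\ \sup_{f\in\mathcal F}\ \mathbb E_f\int_C|f_n-f|\,d\mu .$$

**Definition** [Prakasa Rao (2010), with his labels]. Nonnegative kernels $\delta_n$ form a *delta sequence* on a compact set $C_0$ if:

(G2) for each $0<\gamma\le\infty$, $\int_{\|y-x\|\le\gamma}\delta_n(x,y)\mu(dy)\to1$ uniformly in $x\in C_0$;

(G3) $\delta_n\le Ks_n$ on $C_0\times E$, where $s_n\to\infty$ and $s_n\log n=o(n)$;

(G4) $|\delta_n(x,y)-\delta_n(x',y)|\le Ks_n^{b}\|x-x'\|^{b'}$ on $E^3$, for some $b,b'>0$;

(G5) for each $\gamma>0$, $\delta_n(x,y)\|y-x\|\to0$ uniformly over $x\in C_0$ and $\|y-x\|>\gamma$.

The rates are governed by the mean occupation time
$$v(h)=\int_0^1\mu(|\xi_t|_\infty\le h)\,dt,\qquad 0<h\le1 .$$
Integrating $\mu(|x(t)|_\infty\le h)\asymp\min(1,h/\sqrt t)^D$ gives the middle column of the following table. The last column defines $h_n$.

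| Drift | Order of $v(h)$ | $h_n$ |
|---|---|---|
| $a(t)$, any $D$; or $a(x)$, $D=1$ | $h$ | $(\log n)^{-1}$ |
| $a(t,x)$, $D=1$ | $h^{3/2}$ | $(\log n)^{-2/3}$ |
| $a(x)$ or $a(t,x)$, $D=2$ | $h^2\log(e/h)$ | $(\log n\,\log\log n)^{-1/2}$ |
| $a(x)$ or $a(t,x)$, $D\ge3$ | $h^2$ | $(\log n)^{-1/2}$ |

In every case,
$$v(h_n)\asymp\frac1{\log n},\qquad v(h')\le K\frac{h'}{h}\,v(h)\quad\text{for }h'\le h\le1. \tag{2.2}$$

We need four lemmas. The first shows that a nonnegative kernel gains essentially nothing from values much larger than $n$.

**Lemma 1.** *Let a class of densities satisfy (2.1). Fix $\eta>0$ and put $s=n^{1+\eta}$. For a kernel $\delta\ge0$, define*
$$Tg(x)=\int(\delta(x,y)\wedge s)\,g(y)\,\mu(dy).$$
*Then, for every $f$ in the class and with $K$ independent of $\delta$,*
$$\int_C|Tf-f|\,d\mu\le\mathbb E_f\int_C|f_n-f|\,d\mu+\frac Kn .$$

**Proof.** Let $\tilde f_n$ be the estimator with kernel $\delta\wedge s$, and suppose that $f(x)\le n^\eta$. If no term is truncated, then $\tilde f_n(x)=f_n(x)$. Otherwise nonnegativity gives
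$$f(x)\le s/n\le\tilde f_n(x)\le f_n(x).$$
In both cases $|\tilde f_n(x)-f(x)|\le|f_n(x)-f(x)|$. Hence $|Tf(x)-f(x)|\le\mathbb E_f|f_n(x)-f(x)|$.

On the set $\{f>n^\eta\}$ we have $|Tf-f|\le s+f\le2nf$. This set contributes at most $2n^{1-\eta(p-1)}\|f\|_p^p$, and we take $p=1+2/\eta$. ∎

**Lemma 2.** *Let $P$ be a probability measure, let $0\le g\le s$ with $s\ge2$, and put $m=\int g\,dP$. If $Z$ is integrable and $\int e^ZdP\le1$, then*
$$\int gZ\,dP\le m\log s+1. \tag{2.3}$$
*If $\int e^{\lambda M}dP\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, where $\sigma>0$, then*
$$\int gM\,dP\le\sigma\sqrt{2\log s}\,(m+1). \tag{2.4}$$

**Proof.** Integrate the inequality $g(Z-\log s)\le se^{Z-\log s}=e^Z$ to get (2.3). For (2.4), take $Z=\lambda M-\lambda^2\sigma^2/2$ with $\lambda=\sqrt{2\log s}/\sigma$. ∎

**Lemma 3.** *Let $X$ have law $\mu$, and let $Z$ be a random variable with at most $N$ values. Put $w_z(x)=P(Z=z\mid X=x)$, $\bar w_z=P(Z=z)$ and*
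$$\delta(x,y)=\sum_{z:\,\bar w_z>0}\frac{w_z(x)w_z(y)}{\bar w_z}. \tag{2.5}$$
*For every positive density $f\in L^2(\mu)$ and every real function $\ell$,*
$$\mathbb E_f\|f_n-f\|_1\le\sqrt{N/n}+4\|f\|_2\,\big\|1\wedge|\log f(X)-\ell(Z)|\big\|_2 .$$

**Proof.** Let $p_z=\int w_zf\,d\mu$. The sample mean of $w_z(X_i)$ has variance at most $p_z/n$, and $w_z/\bar w_z$ has integral one. Hence
$$\mathbb E_f\|f_n-\mathbb E_ff_n\|_1\le\sum_z\sqrt{p_z/n}\le\sqrt{N/n}.$$

Let $Y$ be a conditionally independent copy of $X$ given $Z$. The pair $(X,Y)$ has density $\delta$ with respect to $\mu\otimes\mu$, so $\|\mathbb E_ff_n-f\|_1\le\mathbb E|f(X)-f(Y)|$. Moreover,
$$|f(X)-f(Y)|\le(f(X)+f(Y))\,\big(1\wedge|\log f(X)-\log f(Y)|\big).$$
Add and subtract $\ell(Z)$ in the last factor and apply the Cauchy–Schwarz inequality. ∎

**Lemma 4.** *Let $N_j$ be the number of half-open dyadic cubes of side $2^{-j}$ visited by $(\xi_t)_{0\le t\le1}$, and put $\Lambda_j=1/v(2^{-j})$. Then $\|N_j\|_p\le K_p\Lambda_j$ for all $j\ge0$ and $p<\infty$.*

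**Proof.** Extend the Brownian motion beyond time 1 and start $\xi$ at an arbitrary point. Let $\tau_Q$ be the hitting time of the closure of the cube $Q$, and let $Q^*$ be the concentric closed cube with three times the side. By the strong Markov property, the mean time spent in $Q^*$ during $[0,2]$ is at least $v(2^{-j})P(\tau_Q\le1)$. Each point lies in at most $4^d$ of the cubes $Q^*$. Therefore
$$\sum_QP(\tau_Q\le1)\le2\cdot4^d\Lambda_j$$
for every starting point. For an integer $p$,
$$N_j^p\le p!\sum_{Q_1,\dots,Q_p}I(\tau_{Q_1}\le\dots\le\tau_{Q_p}\le1).$$
Conditioning successively at $\tau_{Q_{p-1}},\dots,\tau_{Q_1}$ gives $\mathbb EN_j^p\le p!\,(2\cdot4^d\Lambda_j)^p$. ∎

We can now find the best rate of the method.

**Theorem 1.** *Let $\beta,L>0$, and let $C$ be a Borel set with $\mu(C)>0$. There are constants $c,K>0$ such that, for all large $n$,*
$$c\,h_n^\beta\le R_n(\mathcal F,C)\le R_n(\mathcal F,E)\le K\,h_n^\beta .$$
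*For every compact $C_0\subset E$, the upper bound is attained by symmetric kernels that form a delta sequence on $C_0$.*

**Proof.** Steps 1 and 2 give the lower bound. Step 3 gives the upper bound, and Step 4 gives the last assertion.

*Step 1: a family of drifts.* Put $\gamma=\mu(C)$. Choose a smooth $\psi$ with compact support in $(0,1)^d$ such that $0\le\psi\le1$ and $\int\psi^2\ge1-\gamma/8$. For $h\le1$, $z\in[0,1)^d$ and $k\in\mathbb Z^d$, let $\psi_k(\cdot)=\psi(\cdot/h-z-k)$. These functions have disjoint supports. With $x_1$ the first coordinate of the path, define
$$S_k(t)=\int_0^t\psi_k(\xi)\,dx_1,\qquad S_k=S_k(1),\qquad V_k=\int_0^1\psi_k(\xi_t)^2dt,\qquad V=\sum_kV_k\le1 .$$
We take $S_k(\cdot)=0$ when $\xi$ misses the support of $\psi_k$. For each path, the vector $S=(S_k)$ then has finitely many nonzero entries.

The average of $\mathbb E_\mu V$ over $z$ equals $\int\psi^2$. We can therefore fix $z$ with $\mathbb E_\mu V\ge1-\gamma/8$, and then $\mu(V<3/4)\le\gamma/2$.

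The Burkholder–Davis–Gundy inequality and the stationarity of increments give
$$\sum_k\mathbb E_\mu S_k^4\le K\sum_k\mathbb E_\mu V_k^2\le K\int_0^1\!\!\int_0^1\mu(|\xi_t-\xi_{t'}|_\infty\le h)\,dt\,dt'\le Kv(h). \tag{2.6}$$
By Itô's formula and the disjointness of the supports,
$$\mathbb E_\mu(|S|^2-V)^2=4\sum_k\mathbb E_\mu\int_0^1S_k(t)^2\psi_k(\xi_t)^2dt=\frac23\sum_k\mathbb E_\mu S_k^4\le Kv(h).$$

Let $b=A\sqrt{v(h)}$ and $S_k^\circ=S_kI(|S_k|\le b)$. By (2.6), $\mathbb E_\mu(|S|^2-|S^\circ|^2)\le K/A^2$. Fix $A$ large. For all small $h$, each of the events
$$\big||S|^2-V\big|>\tfrac14,\qquad |S|^2-|S^\circ|^2>\tfrac14$$
then has measure at most $\gamma/8$. It follows that $G=\{x\in C:|S^\circ(x)|\ge1/2\}$ satisfies $\mu(G)\ge\gamma/4$. For $x\in G$, put $u=u(x)=S^\circ(x)/|S^\circ(x)|$. Then
$$|u|=1,\qquad |u|_\infty\le2b,\qquad u_kS_k(x)\ge0,\qquad\langle u,S(x)\rangle\ge\tfrac12. \tag{2.7}$$

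Let $\varepsilon=c_0h^\beta$. For a sequence of signs $\omega=(\omega_k)$, consider the drift whose first component is $\varepsilon\sum_k\omega_k\psi_k$ and whose other components vanish. It belongs to $H(\beta,L)$ if $c_0\le1$ is small enough, independently of $h$ and $\omega$. Its density is
$$f_\omega=\exp\{\varepsilon\langle\omega,S\rangle-\varepsilon^2V/2\}.$$
The equation for the stochastic exponential and the Itô isometry give
$$\|f_\omega-1-\varepsilon\langle\omega,S\rangle\|_2\le K\varepsilon^2. \tag{2.8}$$

*Step 2: testing the bias.* Let $\delta\ge0$ be any kernel, and let $T$ be as in Lemma 1 with $s=n^2$. Put $r=\sup_\omega\int_C|Tf_\omega-f_\omega|\,d\mu$. We seek a lower bound for $r$, so we may assume $r\le1$.

Take the signs independent and symmetric. For $x\in G$, let $\phi_x(\omega)=\sin\langle\omega,u(x)\rangle$, which has mean zero. Since $\prod_k\cos u_k\ge1-|u|^2/2=1/2$, (2.7) gives
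$$\mathbb E_\omega[\phi_x(\omega)\langle\omega,S(x)\rangle]=\sum_kS_k(x)\sin u_k\prod_{l\ne k}\cos u_l\ge\frac{\sin1}{4}\ge\frac15 .$$
Together with (2.8), this yields
$$\int_G\mathbb E_\omega[\phi_x(\omega)f_\omega(x)]\,\mu(dx)\ge\frac{\gamma\varepsilon}{20}-K\varepsilon^2. \tag{2.9}$$

We next bound the same expression with $Tf_\omega$ in place of $f_\omega$. Fix $x\in G$, and hence $u$. In this paragraph all processes are functions of a second path $y$. Let $f_\omega(t)$ be the density martingale of $f_\omega$. Put $\bar f(t)=\mathbb E_\omega f_\omega(t)$, $\bar f=\bar f(1)$ and $d\bar P=\bar f\,d\mu$. Since $f_\omega(t)$ factorizes over $k$,
$$\mathbb E_\omega[\phi_x(\omega)f_\omega(t)]=\bar f(t)M_t,\qquad M_t=\operatorname{Im}\prod_k\big(\cos u_k+i\sin u_k\tanh(\varepsilon S_k(t))\big).$$
The left side is a $\mu$-martingale. Thus $M$ is a continuous $\bar P$-martingale with $M_0=0$. Each factor in the product has modulus at most one, so the derivative of $M_t$ with respect to $S_k(t)$ has absolute value at most $\varepsilon|u_k|$. The processes $S_k$ have zero covariations, and therefore
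$$\langle M\rangle_1\le\varepsilon^2\sum_ku_k^2V_k\le(2\varepsilon b)^2 .$$
By the exponential supermartingale inequality, $M_1$ satisfies the hypothesis of (2.4) under $\bar P$ with $\sigma=2\varepsilon b$. Hence
$$\mathbb E_\omega[\phi_x(\omega)Tf_\omega(x)]=\int(\delta(x,y)\wedge s)M_1(y)\,\bar P(dy)\le4\varepsilon b\sqrt{\log n}\,\big(T\bar f(x)+1\big).$$

Integrate this over $G$, using $\int_CT\bar f\,d\mu\le1+r\le2$, and subtract the result from (2.9). Since $|\phi_x|\le1$, we obtain
$$r\ge\varepsilon\Big(\frac\gamma{20}-K\varepsilon-12A\sqrt{v(h)\log n}\Big).$$
Take $h=c_1h_n$ with $c_1$ small. By (2.2), the bracket is at least $\gamma/40$ for large $n$. Lemma 1 now gives $R_n(\mathcal F,C)\ge ch_n^\beta$.

*Step 3: a short description of the path.* In view of Lemma 3, we look for a random binary word of length at most $\frac12\log_2n$ from which every log-likelihood can be recovered with error $O(h_n^\beta)$.

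Put $x_0(t)=t$ and $a_0=-|a|^2/2$, so that $\log f_a=\sum_{i=0}^D\int a_i(\xi)\,dx_i$. All the $a_i$ lie in a fixed Hölder ball of order $\beta$. For a dyadic cube $Q$ of side $2^{-j}$ with lower corner $z_Q$, and a multi-index $\alpha$ with $|\alpha|\le\beta_*$, let
$$\varphi_{Q,\alpha}(z)=(2^j(z-z_Q))^\alpha I(z\in Q).$$
Let $\Pi_ja_i$ agree on each such cube with the Taylor polynomial of degree $\beta_*$ of $a_i$ at $z_Q$, and let $\Pi_{-1}=0$. Taylor's theorem and the equivalence of norms on polynomials of bounded degree give
$$|a_i-\Pi_ja_i|\le K2^{-j\beta},\qquad(\Pi_j-\Pi_{j-1})a_i=\sum_{Q,\alpha}\theta_{Q,\alpha,i}\,\varphi_{Q,\alpha},\qquad|\theta_{Q,\alpha,i}|\le K2^{-j\beta}. \tag{2.10}$$

Call $\lambda=(Q,\alpha,i)$ an index of level $j$. Put $Y_\lambda=\int_0^1\varphi_{Q,\alpha}(\xi)\,dx_i$, with $Y_\lambda=0$ if $Q$ is not visited. Let $U_j^2$ be the sum of $Y_\lambda^2$ over level $j$. For fixed $\alpha$ and $i\ge1$, the vector $(Y_{Q,\alpha,i})_Q$ is the terminal value of an $\ell^2$-valued martingale with total quadratic variation at most one. For $i=0$, its $\ell^1$ norm is at most one. The Burkholder–Davis–Gundy inequality therefore gives $\|U_j\|_p\le K_p$.

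Let $\zeta_\lambda$ be uniform on $[0,1)$, independent of each other and of the path. For a depth $J\ge0$ and an index $\lambda$ of level $j\le J$, set
$$q_{j,J}=\Lambda_j^{-1/2}2^{-(\beta+1)(J-j)},\qquad Z_{\lambda,J}=\lfloor Y_\lambda/q_{j,J}+\zeta_\lambda\rfloor .$$
Given the path, the errors $q_{j,J}Z_{\lambda,J}-Y_\lambda$ are independent, centered and bounded by $q_{j,J}$. They vanish for unvisited cubes. Define
$$\ell_{a,J}=\sum_{j\le J}\ \sum_{\lambda\text{ of level }j}\theta_\lambda\,q_{j,J}\,Z_{\lambda,J},\qquad\ell_{a,-1}=0 .$$
We bound the Taylor remainder by (2.10), and the rounding errors by Hoeffding's inequality and Lemma 4. This gives
$$\|\log f_a-\ell_{a,J}\|_4\le K2^{-J\beta}+K\sum_{j\le J}2^{-j\beta}q_{j,J}\|N_j^{1/2}\|_4\le K2^{-J\beta}. \tag{2.11}$$
The final bound also holds for $J=-1$.

The word of depth $J$ lists the following items in self-delimiting form:

- the number $J$ and the visited cubes of level 0;
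- for each visited cube of level less than $J$, which of its $2^d$ children are visited;
- the integers $Z_{\lambda,J}$ for all visited cubes of level at most $J$.

This word does not depend on $a$, and it determines $\ell_{a,J}$ for every $a$.

Since $\xi$ is continuous and starts at zero, the corners of the visited unit cubes have coordinates bounded by $N_0$. Listing them takes at most $KN_0^2$ bits. The integer $Z_{\lambda,J}$ takes at most
$$K\log(2+|Z_{\lambda,J}|)\le K(1+J-j+\Lambda_jY_\lambda^2)$$
bits. Thus the length $B_J$ of the word satisfies
$$B_J\le KN_0^2+K\sum_{j\le J}\big\{(1+J-j)N_j+\Lambda_jU_j^2\big\}.$$
By (2.2), $\Lambda_j\le K2^{j-J}\Lambda_J$ for $j\le J$. Hence $\|B_J\|_p\le K_p\Lambda_J$.

Choose $J^*$ with $2^{-J^*}\asymp h_n$, so that $\Lambda_{J^*}\le K\log n$. Let $\hat J$ be the largest $J\le J^*$ with $B_J\le\frac12\log_2n$, and let $Z$ be the corresponding word. If there is no such $J$, put $\hat J=-1$ and let $Z$ be the empty word. There are at most $2\sqrt n$ possible words.

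If $\hat J=J<J^*$, then $B_{J+1}>\frac12\log_2n$. Markov's inequality therefore gives
$$P(\hat J=J)\le K_p2^{-p(J^*-J)},\qquad -1\le J\le J^*.$$
Put $\ell_a(Z)=\ell_{a,\hat J}$ and take $p>4\beta$. By (2.11) and Hölder's inequality,
$$\|\log f_a-\ell_a(Z)\|_2\le K\sum_{J=-1}^{J^*}2^{-J\beta}\,2^{-p(J^*-J)/4}\le Kh_n^\beta. \tag{2.12}$$
Lemma 3 proves the upper bound.

*Step 4: conditions (G2)–(G5).* We make three changes to $Z$.

First, round each coordinate of $X(k/n)$, $1\le k\le n$, to the lattice $n^{-2}\mathbb Z$ by the random rule of Step 3. Call the resulting array $\Gamma$. Every lattice array has positive probability. Using the same uniform variables for two paths $x,x'$ shows that the conditional laws of $\Gamma$ differ in total variation by at most $Kn^3\|x-x'\|$.

The left-endpoint Riemann sum for $\log f_a(X)$ computed from $\Gamma$ has $L^2$ error at most $Kn^{-(\beta\wedge1)/2}$. Indeed, replacing the rounded increments by the true ones costs at most $K/n$. What remains is an integral of an adapted integrand, which differs from $a_i(\xi_t)$ by at most $Kn^{-(\beta\wedge1)/2}$ in $L^2$.

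Let $X'$ be a conditionally independent copy of $X$ given $\Gamma$. Then $X'$ has law $\mu$ and
$$\|\log f_a(X)-\log f_a(X')\|_2\le Kn^{-(\beta\wedge1)/2}.$$
We compute the word from $X'$ instead of $X$.

Second, with probability $n^{-1/8}$ and independently of everything else, replace the word by one drawn uniformly from all words of length at most $\frac12\log_2n$.

Third, take a finite $\rho$-net $y_1,\dots,y_m$ of $C_0$ and put
$$g_0(x)=\rho\wedge\operatorname{dist}(x,C_0),\qquad g_l(x)=(2\rho-\|x-y_l\|)_+,\qquad\chi_l=g_l\Big/\sum_{l'=0}^mg_{l'} .$$
The denominator is at least $\rho$, so each $\chi_l$ is Lipschitz. Each has positive integral, because $\mu$ has full support. Let $\rho=\rho_n\to0$ so slowly that $m+1$, $\sum_l\operatorname{Lip}(\chi_l)$ and $\max_l(\int\chi_l\,d\mu)^{-1}$ are at most $\log n$ for large $n$. Append to the word a label that equals $l$ with probability $\chi_l(X)$, independently of the word given $X$.

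The new variable has at most $2\sqrt n\log n$ values. By (2.12), the truncated $L^2$ error in Lemma 3 is at most
$$Kh_n^\beta+Kn^{-(\beta\wedge1)/2}+n^{-1/16}.$$
So the kernel $\delta_n$ given by (2.5) still has risk $O(h_n^\beta)$.

Every value now satisfies $1/\bar w_z\le2n^{5/8}\log n$, which gives (G3) with $s_n=n^{3/4}$. We also have $\sum_z|w_z(x)-w_z(x')|\le Kn^3\|x-x'\|$, which gives (G4). Finally, $\int\delta_n(x,y)\mu(dy)=1$ for every $x$. Since $\chi_0$ vanishes on $C_0$, we have $\delta_n(x,y)=0$ whenever $x\in C_0$ and $\|x-y\|>4\rho_n$. This gives (G2) and (G5). ∎

When the drift depends only on time, the constant can also be found. Let $D=1$, let $(e_j)_{j\ge1}$ be an orthonormal basis of $L^2[0,1]$, and write $x^j=\int_0^1e_j\,dx$. These variables are independent and standard normal under $\mu$. The drift $\sum_j\theta_je_j(t)$ has density $f_\theta(x)=\exp\{\sum_j\theta_jx^j-|\theta|^2/2\}$. Let
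$$\mathcal S=\Big\{f_\theta:\sum_jj^{2\beta}\theta_j^2\le L^2\Big\}.$$
This class satisfies (2.1). Call a kernel *normalized* if $\int\delta(x,y)\mu(dx)=1$ for all $y$, so that $f_n$ always integrates to one.

**Theorem 2.** *For all $\beta,L>0$,*
$$\lim_{n\to\infty}(\log n)^\beta R_n(\mathcal S,E)=\sqrt{2/\pi}\;L\,I_0^\beta,\qquad I_0=\frac{\beta^2}{(\beta+1)(2\beta+1)} .$$
*If the infimum is restricted to normalized nonnegative kernels, the same formula holds with $I_0$ replaced by the strictly larger number*
$$I_1=-\frac12\int_0^1\log\big(1-(1-u^\beta)^2\big)\,du .$$

**Proof.** Put $\Phi_0(\rho)=\rho^2/2$ and $\Phi_1(\rho)=-\frac12\log(1-\rho^2)$. Then $I_i=\int_0^1\Phi_i(1-u^\beta)\,du$ for $i=0,1$, so $I_0<I_1<\infty$. Write $I$ for $I_0$ or $I_1$, according to the case.

*Upper bound.* Fix $\eta>0$, and let
$$J=\Big\lfloor\frac{\log n}{(1+2\eta)I}\Big\rfloor,\qquad\rho_j=\big(1-(j/J)^\beta\big)_+ .$$
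Let $J_0=J$ in the normalized case and $J_0=J^{2/3}$ otherwise. Put $\sigma_j^2=1-\rho_j^2$ for $j\le J_0$ and $\sigma_j^2=1$ for $j>J_0$. Let $\delta(x,y)$ be the product, over $j\le J$, of the ratio of the $N(\rho_jx^j,\sigma_j^2)$ density to the $N(0,1)$ density at $y^j$. When $J_0=J$, this is a product of Mehler kernels, so it is symmetric and normalized.

With $\rho\theta=(\rho_j\theta_j)$, a Gaussian integration gives
$$\mathbb E_{f_\theta}f_n=f_{\rho\theta}\exp\Big\{\frac12\sum_{j>J_0}\rho_j^2\theta_j^2\Big\}=f_{\rho\theta}\,\big(1+O(J^{-4\beta/3})\big).$$
We have $|\theta-\rho\theta|\le LJ^{-\beta}$ and $\|f_\theta-f_{\theta'}\|_1\le\sqrt{2/\pi}\,|\theta-\theta'|$. The $L^1$ bias is therefore at most $(\sqrt{2/\pi}\,L+o(1))J^{-\beta}$, uniformly over $\mathcal S$.

Let $\nu$ be the probability measure with density $\delta$ with respect to $\mu\otimes\mu$. For $0<\lambda\le1/2$, another Gaussian integration gives
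$$\log\int\delta^\lambda d\nu=\sum_{j\le J_0}\Big\{\lambda\Phi_1(\rho_j)-\frac12\log(1-\lambda^2\rho_j^2)\Big\}-\frac12\sum_{j>J_0}\log\big(1-\lambda(1+\lambda)\rho_j^2\big).$$
When $J_0=J^{2/3}$, the first sum is $O(J^{2/3}\log J)$. In both cases the right side is at most $J(\lambda I+K\lambda^2+o(1))$. Put $s=e^{(1+\eta)IJ}$. Markov's inequality with a small $\lambda$ gives $\nu(\delta>s)\le e^{-cJ}$ for large $n$.

Under $\nu$, the $y^j$ are independent centered normal variables with variances at most 2. Hence $\int f_\theta(y)^2d\nu\le K$. Split $\delta$ according to whether it exceeds $s$. Bound the first part by its variance and the second by twice its mean. This gives
$$\mathbb E_{f_\theta}\|f_n-\mathbb E_{f_\theta}f_n\|_1\le K\sqrt{s/n}+2\int_{\{\delta>s\}}f_\theta(y)\,d\nu\le K\sqrt{s/n}+Ke^{-cJ/2}.$$
The right side is polynomially small in $n$. Letting $\eta\to0$ proves the upper bound.

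*Lower bound.* Fix $\kappa>0$ and put $J=\kappa\log n$. Suppose that, along a subsequence, there are admissible kernels with worst-case risk at most $\sqrt{2/\pi}\,LJ^{-\beta}$. It suffices to show that $\kappa I\le1$.

Fix $\eta>0$, and take $s$ and $T$ from Lemma 1. For every $f\in\mathcal S$,
$$\|Tf-f\|_1\le r:=\sqrt{2/\pi}\,LJ^{-\beta}+K/n .$$
Now let $\nu$ have density $\delta\wedge s$ with respect to $\mu\otimes\mu$. Since $1\in\mathcal S$, its total mass $m$ tends to one.

Fix $0<u_0<\dots<u_B=1$. Block $b$ consists of the indices $u_{b-1}J<j\le u_bJ$, and has $d_b\sim(u_b-u_{b-1})J$ elements. Write $x_{(b)}$ for the vector of the $x^j$ in this block. Let $\theta$ be uniform on the sphere of radius $t=L(u_bJ)^{-\beta}$ in block $b$. Then $f_{\pm\theta}\in\mathcal S$, so $g_\theta=(f_\theta-f_{-\theta})/2$ satisfies $\|Tg_\theta-g_\theta\|_1\le r$.

For $t\le1$ and real $w$, we have $|e^{-t^2/2}\sinh(tw)-tw|\le2t^3\cosh w$. A uniform unit vector in $\mathbb R^{d_b}$ is subgaussian with variance parameter $1/d_b$. Consequently,
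$$\mathbb E_\theta|g_\theta(y)-\langle\theta,y_{(b)}\rangle|\le2t^3H(y),\qquad H(y)=\exp\{|y_{(b)}|^2/(2d_b)\}.$$
Since $\|H\|_{d_b/2}=2$, Hölder's inequality gives $\int H\,d\mu\le2$ and
$$\int H(y)\,d\nu\le2m^{1-2/d_b}s^{2/d_b}\le K.$$
Put $M_b(x)=\int y_{(b)}(\delta(x,y)\wedge s)\mu(dy)$. The preceding bounds imply
$$\mathbb E_\theta\int|\langle\theta,M_b(x)-x_{(b)}\rangle|\,\mu(dx)\le r+Kt^3 .$$
For every vector $z$, $\mathbb E_\theta|\langle\theta,z\rangle|\ge\sqrt{2/\pi}\,t|z|/\sqrt{d_b}$. Hence
$$\int|M_b(x)-x_{(b)}|\,\mu(dx)\le\sqrt{d_b}\,(u_b^\beta+o(1)).$$

Let $\rho_b=1-u_b^\beta$ and $Y_b=\langle x_{(b)},y_{(b)}\rangle/|x_{(b)}|$. Since $\int|x_{(b)}|\,d\mu\sim\sqrt{d_b}$, we get
$$\int Y_b\,d\nu\ge\sqrt{d_b}\,(\rho_b-o(1)). \tag{2.13}$$
Under $\mu\otimes\mu$, the $Y_b$ are independent and standard normal. Apply (2.3) with $Z=\sum_b(\rho_b\sqrt{d_b}\,Y_b-\rho_b^2d_b/2)$. By (2.13),
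$$\sum_bd_b\Phi_0(\rho_b)\le(1+\eta+o(1))\log n. \tag{2.14}$$

Suppose now that the kernels are normalized. The second marginal of $\nu$ is then dominated by $\mu$. Put $A_b=Y_b/|y_{(b)}|\in[-1,1]$. Since $\int\big||y_{(b)}|-\sqrt{d_b}\big|\,d\mu\le\sqrt2$, (2.13) gives $\int A_b\,d\nu\ge\rho_b-o(1)$. The tangent inequality for the convex function $\Phi_1$ at $\rho_b$ then gives
$$\int\Phi_1(A_b)\,d\nu\ge\Phi_1(\rho_b)-o(1).$$
Under $\mu\otimes\mu$, the $A_b$ are independent, and each is distributed as one coordinate of a uniform unit vector. Its density at $w$ is at most $\sqrt{d_b}\,(1-w^2)^{(d_b-3)/2}$. Thus $\exp\{(d_b-2)\Phi_1(A_b)\}$ has mean at most $\pi\sqrt{d_b}$. Applying (2.3) with
$$Z=\sum_b\big\{(d_b-2)\Phi_1(A_b)-\log(\pi\sqrt{d_b})\big\}$$
gives (2.14) with $\Phi_1$ in place of $\Phi_0$.

In either case, divide by $\log n$ and let $n\to\infty$. Then refine the partition, with $u_0\to0$, and let $\eta\to0$. We obtain $\kappa I\le1$. ∎

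The last result shows that the logarithmic rates of Theorem 1 disappear when the kernel may change sign.

**Theorem 3.** *For each class $\mathcal F$ of Theorem 1, there are $c,K>0$ and real symmetric kernels $\delta_n$ such that*
$$\sup_{f\in\mathcal F}\mathbb E_f\|f_n-f\|_1\le Kn^{-c}.$$

**Proof.** Let $J$ be a large integer. Let $a'$ equal $a$ on $[-J,J)^d$ and vanish elsewhere. The process $\xi$ leaves this cube with probability at most $Ke^{-J^2/2}$, so $\|f_a-f_{a'}\|_2\le Ke^{-J^2/8}$.

For bounded maps $b_1,\dots,b_k$, define the iterated Itô integral
$$\mathcal I_k(b_1,\dots,b_k)=\int_{0<t_1<\dots<t_k<1}\big(b_1(\xi_{t_1})\cdot dx(t_1)\big)\cdots\big(b_k(\xi_{t_k})\cdot dx(t_k)\big).$$
The Itô isometry gives $\|\mathcal I_k\|_2\le\prod_i\sup|b_i|/\sqrt{k!}$, and $f_{a'}=1+\sum_{k\ge1}\mathcal I_k(a',\dots,a')$ in $L^2(\mu)$.

By (2.10), $a'=\sum_{j\ge0}b^{(j)}$ with $\sup|b^{(j)}|\le K2^{-j\beta}$. Here $b^{(j)}$ lies in a space $\mathcal W_j$ that does not depend on $a$ and has dimension at most $KJ^d2^{jd}$. Let $\mathcal V$ be spanned by the constant 1 and all $\mathcal I_k(b_1,\dots,b_k)$ with
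$$b_i\in\mathcal W_{j_i},\qquad k\le J/\log J,\qquad j_1+\dots+j_k\le J .$$
Its dimension $N$ satisfies
$$N\le1+\sum_{k\le J/\log J}2^{J+k}(KJ^d)^k2^{Jd}\le e^{KJ}.$$
Expand each $\mathcal I_k(a',\dots,a')$ multilinearly. The terms that violate the restrictions above have total $L^2$ norm at most
$$2^{-J\beta/2}\sum_{k\ge1}\frac{K^k}{\sqrt{k!}}+\sum_{k>J/\log J}\frac{K^k}{\sqrt{k!}}\le Ke^{-cJ}.$$

Let $\delta_n$ be the kernel of the orthogonal projection of $L^2(\mu)$ onto $\mathcal V$. The bias of $f_n$ is then at most $Ke^{-cJ}$ in $L^2(\mu)$. Also, $\int\|\delta_n(\cdot,y)\|_2^2\,\mu(dy)=N$. Separating the observations with $f(X_i)\le n^{1/3}$ from the others gives
$$\mathbb E_f\|f_n-\mathbb E_ff_n\|_2\le\sqrt{Nn^{-2/3}}+2\sqrt N\,\|fI(f>n^{1/3})\|_2\le K\sqrt N\,n^{-1/3},$$
where the last step uses (2.1) with $p=4$. Choose $J$ to be a multiple of $\log n$ small enough that $N\le n^{1/3}$. ∎

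**Remarks 1.** The error bound in Theorem 2 of Prakasa Rao (2010) contains the radius $\rho_n$ of a ball about $x$ that supports $\delta_n(x,\cdot)$. Conditions (G2) and (G3) force that ball to have measure at least $c/n$. By Anderson's inequality and the Brownian small ball estimate, its Wiener measure is at most $K\exp(-c/\rho_n^2)$. That bound is therefore never of smaller order than $(\log n)^{-1/2}$.

For a scalar drift $a(t,x)$ with $\beta>3/4$, Theorem 1 gives a faster rate in $L^1$, and the exponent increases without limit in $\beta$. The gain comes from grouping paths by their local stochastic integrals instead of by their distance. In Theorem 2 with $\beta=1$, we have $I_0=1/6$ and $I_1=1-\log2$, so normalizing the kernel multiplies the optimal asymptotic risk by about 1.84.

**Remarks 2.** We have used integrated error because Girsanov densities are in general defined only almost everywhere. The lower bound of Theorem 1 also applies to the uniform error on every compact set of positive Wiener measure, for any choice of versions. We do not claim a matching upper bound for that loss, or a lower bound on null sets. The exponent in Theorem 3 has not been optimized.
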